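\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Difference-in-Differences with Interference\\ When Both Working Models Are Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly robust difference-in-differences estimator of Xu (2023) is asymptotically normal under spatial interference if one of two parametric models is correct. I show that neither has to be. Suppose the specification errors of the two models have H\"older smoothness $a$ and $b$ in $p$ arbitrary fixed covariates, and spillovers in $\mathbb{R}^d$ decay like distance to the power $-\delta$, with $\delta>d$. If assignments and unobservables mix quickly, a corrected estimator of the direct effect is root-$n$ consistent when $p/(a+b)+d/(\delta+d/2)<2$. For $a,b>0$ it is asymptotically normal, and its confidence interval is not conservative. When the inequality is reversed, no estimator is uniformly root-$n$ consistent, even with independent assignments. I also determine the minimax rate up to logarithmic factors, and the corresponding threshold when dependence comes from slowly mixing assignments and unobservables.
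\end{abstract}

\section{Introduction}

A policy aimed at one place seldom stays there. A tax concession in one village draws firms from the next, so untreated neighbors are not clean controls. \citet{xu} develops difference-in-differences (DID) for such settings. The whole population of $n$ units is observed, covariates are held fixed, and a possibly misspecified exposure mapping summarizes the treatments of neighbors. The main result there, Theorem 4.2, says that a doubly robust estimator of the direct effect is asymptotically normal if a parametric model for either the propensity scores or the outcome trends is correct.

Interference makes this requirement hard to meet. The probability of an exposure is induced by the joint law of many correlated assignments, and the mean outcome averages over all the spillovers that the exposure mapping omits. Neither is likely to be exactly logit or linear. In half of the main simulation designs of \citet{xu}, both models are wrong.

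In this paper, I replace correct specification with a condition on the specification errors. Let $a$ and $b$ be their H\"older exponents as functions of $p$ covariates, and let units be located in $\mathbb{R}^d$. I construct an estimator that is root-$n$ consistent whenever
\begin{equation}\label{eq:threshold}
\frac{p}{a+b}+\frac{d}{\gamma}<2,
\end{equation}
where $\gamma>d$ is an exponent describing the decay of spatial dependence. It is asymptotically normal at all the polynomial decay rates that the earlier theorem allows on a regular lattice. A correct model has zero error, so ``either model is correct'' is a special case of \eqref{eq:threshold}. The covariates may be arranged in any way and need not resemble draws from a density.

The exponent $\gamma$ depends on where the dependence comes from. If the exposure mapping is correct, $\gamma$ is the mixing exponent of assignments and unobservables. If these mix quickly but spillovers decay like $r^{-\delta}$ at distance $r$, then $\gamma=\delta+d/2$. In both cases I prove that \eqref{eq:threshold} is sharp, apart from the case of equality. Thus spillovers raise the smoothness needed for root-$n$ inference even when they are summable and treatments are independent. They raise it by less than general weak dependence of the same size does.

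\textbf{Related Literature}: The framework and the identification argument are those of \citet{xu}, who builds on \citet{leung}, \citet{savje} and \citet{kms}. \citet{tagawa} extends this type of inference to staggered adoption. The closest work on flexible nuisance estimation is \citet{jlh}, for a different DID estimand; see also \citet{emmenegger} and \citet{ll} under unconfoundedness. Such results rest on the product of two estimation errors being $o_p(n^{-1/2})$. At the usual H\"older rates this means $\sqrt{ab}>p/2$, which forces $a+b>p$ and is strictly stronger than \eqref{eq:threshold}. For independent, identically distributed data, the threshold $a+b>p/2$ is due to \citet{robins08,robins09}; see also \citet{liu}, \citet{nr} and \citet{mcclean}. It is the limit of \eqref{eq:threshold} as $\gamma\to\infty$. \citet{ak} study fixed designs without using smoothness of the propensity score. I am not aware of earlier work that finds how the required smoothness depends on the decay of spillovers.

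Several ingredients are borrowed. Undersmoothing the two nuisance estimates on separate samples is the double cross-fitting of \citet{nr}. Expanding an inverse in a series with independent factors is the idea behind the estimators of \citet{robins08}. Separating training units from evaluation units in space or in a network appears in \citet{emmenegger} and \citet{yu}. My interpolation sets are the barycentric spanners of \citet{awerbuch}. The lower bounds exploit the familiar ambiguity between trend and correlation \citep{opsomer}, and one of them uses the integration by parts behind the van Trees inequality \citep{gill}.

\section{Setup}

\subsection{Environment}

Let $D_M\subset\mathbb{R}^d$ be a sequence of finite populations with $n=|D_M|\to\infty$. Write $\rho$ for the maximum-coordinate distance between points or sets. Unit $i$ has fixed attributes $z_i\in[0,1]^p$, which may include its location and the attributes of its neighbors. All probabilities hold the attributes of the whole population fixed.

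There are two periods, and treatment $W_i\in\{0,1\}$ occurs between them. The potential outcome $y_{it}(\bm w)$ is a function of the assignment vector $\bm w$, the attributes and an unobservable $U_{it}$. I call $(W_i,U_{i1},U_{i2})$ the \emph{input} at $i$. The observed change is $\Delta Y_i=y_{i2}(\bm W)-y_{i1}(\bm W)$. The exposure $G_i$ is a known function of the treatments of the other units within a fixed distance $K\ge1$ of $i$. It need not capture all interference.

Laws and nuisance functions may change with $M$, but the constants in the assumptions may not. The letters $c$ and $C$ denote positive constants depending only on those constants and on the tuning of the estimator. The letter $\Lambda$ denotes a factor of the form $C(\log n)^C$. All three may change from line to line, and $n$ is taken large.

\subsection{Estimand of Interest}

Fix an exposure level $g$ and put $A_{wi}=1\{W_i=w,G_i=g\}$. The target is the expected direct average treatment effect on the treated of \citet{xu},
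\[
\tau=\frac1n\sum_{i\in D_M}\E\big[y_{i2}(1,\bm W_{-i})-y_{i2}(0,\bm W_{-i})\mid A_{1i}=1\big].
\]

\section{Identification}

\begin{assumption}[Overlap]\label{as:overlap}
There are functions $\pi_w,\mu_w$ and a known $\epsilon>0$ such that $\E A_{wi}=\pi_w(z_i)\ge\epsilon$ and $\E[\Delta Y_i\mid A_{wi}=1]=\mu_w(z_i)$ for all $i$ and $w\in\{0,1\}$.
\end{assumption}

\begin{assumption}[No Anticipation and Parallel Trends]\label{as:pt}
For all $i$, $y_{i1}(\bm w)=y_{i1}(\bm 0)$ for every $\bm w$, and $\E[y_{i2}(0,\bm W_{-i})-y_{i1}(\bm 0)\mid A_{wi}=1]$ is the same for $w=0$ and $w=1$.
\end{assumption}

Here $\pi_w$ is the product of the treatment and exposure propensity scores. Since $A_{0i}+A_{1i}\le1$, we also have $\pi_w(z_i)\le1-\epsilon$.

\subsection{Doubly Robust Estimand}

Adding and subtracting $y_{i1}(\bm 0)$ in the definition of $\tau$ gives $\tau=n^{-1}\sum_i\{\mu_1(z_i)-\mu_0(z_i)\}$. For any numbers $\bar\mu$ and $\bar\omega$,
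\begin{equation}\label{eq:dr}
\E\big[\bar\mu+\bar\omega A_{wi}(\Delta Y_i-\bar\mu)\big]-\mu_w(z_i)=\{\bar\mu-\mu_w(z_i)\}\{1-\bar\omega\pi_w(z_i)\}.
\end{equation}
If $\mu_w$ and $\pi_w$ were known, the resulting estimator would have error $n^{-1}\sum_i\varphi_i$, where
\[
\varphi_i=\frac{A_{1i}\{\Delta Y_i-\mu_1(z_i)\}}{\pi_1(z_i)}-\frac{A_{0i}\{\Delta Y_i-\mu_0(z_i)\}}{\pi_0(z_i)},\qquad \E\varphi_i=0.
\]

\subsection{Misspecified Working Models}

Let $\eta_w(z;\theta)$ and $m_w(z;\theta)$ be working models for $\pi_w$ and $\mu_w$, fitted on the full data.

\begin{assumption}[Working Models]\label{as:work}
The estimate satisfies $\hat\theta-\theta^*=O_p(n^{-1/2})$ for nonrandom $\theta^*=\theta_M^*$. For $f\in\{\eta_0,\eta_1,m_0,m_1\}$, $|f(\cdot;\theta^*)|\le C_0$, and $f(\cdot;\theta)-f(\cdot;\theta^*)$ has Lipschitz constant at most $C_0\norm{\theta-\theta^*}$ whenever $\norm{\theta-\theta^*}\le1/C_0$.
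\end{assumption}

This covers logit and linear fits under the usual conditions for convergence to pseudo-true values. One may also take $\eta_w=m_w=0$.

For $a>0$, let $\mathcal H^a$ consist of the functions on $[0,1]^p$ whose derivatives up to order $\lceil a\rceil-1$ are bounded by $C_0$, those of the highest order being H\"older with exponent $a-\lceil a\rceil+1$ and constant $C_0$. Let $\mathcal H^0$ consist of all functions bounded by $C_0$.

\begin{assumption}[Specification Errors]\label{as:smooth}
For some $a,b\ge0$ with $a+b>0$, and for both $w$, $\pi_w-\eta_w(\cdot;\theta^*)\in\mathcal H^a$ and $\mu_w-m_w(\cdot;\theta^*)\in\mathcal H^b$.
\end{assumption}

Put $s=\min\{(a+b)/p,1\}$. If one model is correct, the assumption holds with $(a,b)=(p,0)$ or $(0,p)$. Then $s=1$, however irregular the other nuisance function is.

\section{Asymptotic Properties of the Corrected Estimator}

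\begin{assumption}[Domain]\label{as:domain}
Distinct units are at distance at least one, and $|y_{i2}(\bm w)-y_{i1}(\bm 0)|\le1$ for all $i$ and $\bm w$.
\end{assumption}

The regularity conditions in \citet{xu} also require bounded outcomes and attributes. Let $\bm W^{(i,r)}$ be $\bm W$ with the treatments farther than $r$ from $i$ set to zero, and define
\[
\kappa_q(r)=\max_{i}\big(\E|y_{i2}(\bm W)-y_{i2}(\bm W^{(i,r)})|^q\big)^{1/q},\qquad q=1,2.
\]
Let $\hat\alpha(r)$ be such that $|P(E\cap E')-P(E)P(E')|\le(|H|+|H'|)\hat\alpha(r)$ whenever the events $E$ and $E'$ are determined by the inputs on sets $H$ and $H'$ with $\rho(H,H')\ge r$.

\begin{assumption}[Dependence]\label{as:dep}
For some $\delta>d$, one of the following holds for all $r\ge1$.
\begin{enumerate}
\item[(a)] $\kappa_1(r)+r^d\hat\alpha(r)\le C_0r^{-\gamma}$, where $\gamma=\delta$.
\item[(b)] $\kappa_2(r)\le C_0r^{-\delta}$ and $r^d\hat\alpha(r)\le C_0r^{-\gamma}$, where $\gamma=\delta+d/2$.
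\item[(c)] $\kappa_1(K)=0$ and $\hat\alpha(r)\le C_0r^{-\gamma}$, where $\gamma=\delta$.
\end{enumerate}
\end{assumption}

Case (a) bounds the dependence coefficient used by \citet{xu}. In case (b), spillovers are the main source of dependence. Case (c) covers a correct exposure mapping.

Let $X_i=(A_{0i},A_{1i},\Delta Y_i)$ and $X_H=(X_i)_{i\in H}$. Let $\norm f_{BL}$ be the supremum norm of $f$ plus its Lipschitz constant for the $\ell_1$ distance. The next lemma is a version of Lemma 4.1 of \citet{xu}.

\begin{lemma}\label{lem:psi}
Under Assumptions \ref{as:pt}, \ref{as:domain} and \ref{as:dep}, for all nonempty $H,H'\subseteq D_M$,
\[
|\Cov(f(X_H),f'(X_{H'}))|\le C(|H|+|H'|)\norm f_{BL}\norm{f'}_{BL}\{1+\rho(H,H')\}^{-\delta}.
\]
If $f$ and $f'$ depend only on the indicators $A_{wi}$, then $\delta$ can be replaced by $\gamma$.
\end{lemma}

\subsection{The Estimator}

The estimator corrects the working models at each unit by using units that are similar in attributes but distant in space. Choose $\nu\in(0,1)$ and set
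\[
r=\lceil n^{\nu/d}\rceil,\quad L=\lceil\log^2n\rceil,\quad k=L^3,\quad k_j=\lceil k/(j+1)^2\rceil\quad(0\le j\le L).
\]
Let $\phi(z)\in\mathbb{R}^J$ list the monomials of degree at most $p-1$. Put $N=2^{p+1}J\sum_{j=0}^Lk_j$, so that $N\le Ck$. Let $\ell_0$ be the largest integer with $(2r)^dN2^{p\ell_0}\le n$. Choices left open below are made by a fixed rule that uses neither treatments nor outcomes.

\textbf{Step 1: random colors.} Tile $\mathbb{R}^d$ by the cubes $r(x+[0,1)^d)$, $x\in\mathbb{Z}^d$. A tile holds at most $r^d$ units. Give them distinct labels from $\{1,\dots,r^d\}$ uniformly at random, independently across tiles. The color of a unit is its label together with $x$ modulo 2. There are $(2r)^d$ colors. Units of the same color are more than $r$ apart, and two given units share a color with probability at most $r^{-d}$.

\textbf{Step 2: batches.} Initially all units are active. For $\ell=\ell_0,\dots,0$, partition $[0,1]^p$ into cubes of side $2^{-\ell}$. Within each cube and color, split the active units into batches of size $N$, leaving fewer than $N$ aside.

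From each batch remove $\sum_jk_j$ \emph{stencils}, one after another. A stencil $S$ is a set of remaining units whose vectors $\phi(z_u)$ form a basis of maximal volume for the span of all remaining vectors. Thus $|S|\le J$. Distribute the stencils into folds $\mathcal S_0,\dots,\mathcal S_L$ of sizes $k_0,\dots,k_L$. Units in stencils are \emph{donors} and stay active. The other units of the batch are \emph{targets} and become inactive. By Cramer's rule and maximality, for each target $i$ and each stencil $S$ of its batch,
\begin{equation}\label{eq:span}
\phi(z_i)=\sum_{u\in S}c_{iu}\phi(z_u),\qquad |c_{iu}|\le1.
\end{equation}

\textbf{Step 3: local corrections.} Fix $w$, omit it from the notation, and evaluate the working models at $\hat\theta$. For a target $i$ and $1\le j\le L$, let $\hat\pi_{ij}$ be the point of $[\epsilon/2,1]$ nearest to
\[
\tilde\pi_{ij}=\frac1{k_j}\sum_{S\in\mathcal S_j}\Big[\eta(z_i)+\sum_{u\in S}c_{iu}\{A_u-\eta(z_u)\}\Big].
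\]
With $A_S=\prod_{u\in S}A_u$, define
\[
\hat\omega_i=\sum_{l=0}^L\prod_{j=1}^l(1-\hat\pi_{ij}),\qquad
\hat\mu_i=\frac{\sum_{S\in\mathcal S_0}A_S\big[m(z_i)+\sum_{u\in S}c_{iu}\{\Delta Y_u-m(z_u)\}\big]}{\max\{\sum_{S\in\mathcal S_0}A_S,\ \epsilon^Jk/2\}}.
\]

\textbf{Step 4: averaging.} With $\E_{\rm col}$ denoting the average over colorings, the estimator is
\[
\hat\tau=\E_{\rm col}\,\frac1n\sum_{i\text{ target}}(\hat\psi_{1i}-\hat\psi_{0i}),\qquad
\hat\psi_{wi}=\hat\mu_{wi}+\hat\omega_{wi}A_{wi}(\Delta Y_i-\hat\mu_{wi}).
\]
Using $n^2$ simulated colorings instead changes $\hat\tau$ by $O_p(1/n)$.

\subsection{Asymptotic Distribution}

Let $\hat\tau^*$ be the estimator with $\theta^*$ in place of $\hat\theta$, and let $V_M=n\Var(\hat\tau^*)$. Because $\gamma>d$, condition \eqref{eq:threshold} holds exactly when some $\nu$ satisfies
\begin{equation}\label{eq:window}
\frac d{2\gamma}<\nu<1-\frac1{2s}.
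\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:overlap}--\ref{as:dep} and \eqref{eq:window}, $V_M=O(1)$ and $\sqrt n(\hat\tau-\tau)=O_p(1)$. Moreover:
\begin{enumerate}
\item[(i)] If $\delta>3d$ and $\liminf V_M>0$, then
\begin{equation}\label{eq:clt}
V_M^{-1/2}\sqrt n(\hat\tau-\tau)\overset d\to\mathcal N(0,1).
\end{equation}
\item[(ii)] If $a,b>0$, then
\[
\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_i\varphi_i+o_p(1),\qquad V_M=\frac1n\Var\Big(\sum_i\varphi_i\Big)+o(1).
\]
\item[(iii)] If $a,b>0$, $\liminf V_M>0$, Assumption \ref{as:dep}(b) holds, and $\hat\alpha(x)=O(x^{-\gamma'})$ for some $\gamma'>4d$, then \eqref{eq:clt} holds for every $\delta>d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider a regular lattice with dependence coefficient of order $r^{-\gamma}$. Assumption 8 of \citet{xu} then needs a radius $r_M$ with $r_M^d=o(\sqrt n)$ and $n^{3/2}r_M^{-\gamma}\to0$, hence $\gamma>3d$. In that range, part (i) applies with $\nu=1/6$ whenever $a+b>3p/5$. The same estimator therefore gives the earlier conclusion for the direct effect when either model is correct, and continues to give it when both are wrong. In the latter case the uncorrected estimator is generally inconsistent, by \eqref{eq:dr}.
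\end{remark}

To estimate the variance, define
\begin{gather*}
\hat\varphi_i=\E_{\rm col}\Big[1\{i\text{ is a target}\}\sum_{w=0}^1(2w-1)\hat\omega_{wi}A_{wi}(\Delta Y_i-\hat\mu_{wi})\Big],\\
\hat V=\frac1n\sum_{i,j:\,\rho(i,j)\le\bar\rho_M}\hat\varphi_i\hat\varphi_j .
\end{gather*}

\begin{theorem}\label{thm:var}
Under the conditions of Theorem \ref{thm:main}(ii), if $\bar\rho_M\to\infty$ and $\bar\rho_M^{\,d}=o(\log^3n)$, then $\hat V-V_M\overset p\to0$.
\end{theorem}

Theorem 4.3 of \citet{xu} has an additional term in the limit, caused by unit-specific means of the moment functions. It is absent here because every $\varphi_i$ has mean zero. When \eqref{eq:clt} also holds, the Wald interval has asymptotically exact coverage.

\section{Optimal Rate of Convergence}

Define
\[
\chi=\Big(\frac p{a+b}+\frac d\gamma\Big)^{-1},
\]
so that \eqref{eq:threshold} reads $\chi>1/2$. In this section the working models are zero.

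\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(i)] Under Assumptions \ref{as:overlap}--\ref{as:dep}, the choice $\nu=s/(s+\gamma/d)$ gives $\E(\hat\tau-\tau)^2\le Cn^{-1}+\Lambda n^{-2\chi}$.
\item[(ii)] Let $\epsilon\le1/4$ and $C_0\ge1$. Among the laws satisfying Assumptions \ref{as:overlap}--\ref{as:domain}, let $\mathcal P$ be either
\begin{enumerate}
\item[(I)] those with independent inputs that satisfy Assumption \ref{as:dep}(b), or
\item[(II)] those without interference that satisfy Assumption \ref{as:dep}(c).
\end{enumerate}
For all large $n$, there are locations, attributes and an exposure mapping such that every estimator $\tilde\tau$ satisfies
\[
\sup_{P\in\mathcal P}P\Big(|\tilde\tau-\tau|\ge c\max\Big\{n^{-1/2},\frac{n^{-\chi}}{\log n}\Big\}\Big)\ge\frac13 .
\]
\end{enumerate}
\end{theorem}

In cases (b) and (c), the minimax rate over laws and designs is therefore $n^{-\min\{1/2,\chi\}}$ up to logarithms. If \eqref{eq:threshold} is strictly reversed, uniform root-$n$ estimation is impossible.

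\begin{remark}
Class (II) satisfies Lemma \ref{lem:psi} with $\gamma=\delta$. An argument that uses only the dependence coefficient of the observed data thus cannot reach the exponent $\delta+d/2$ of case (b). The gain comes from averaging over colorings. The weight on each outcome then fluctuates by only about $r^{-d/2}$, which limits its covariance with distant spillovers. For example, take $d=2$ and $\delta=4$. The threshold for $a+b$ is $5p/8$ under spillovers and $2p/3$ under mixing inputs, compared with $p/2$ for independent data.
\end{remark}

\section{Conclusion}

Root-$n$ inference on direct effects under interference does not need a correct parametric model. It needs specification errors that are smooth relative to the decay of dependence, and \eqref{eq:threshold} gives the trade-off.

The results leave open the case of equality in \eqref{eq:threshold}, the logarithmic factors, and the exact threshold when spillovers and mixing are both slow. The variance estimator is justified only for $a,b>0$. The estimator is designed to establish what is attainable. Its batches are large, its tuning uses lower bounds on $\gamma$, $s$ and overlap, and I make no claim about its performance in small populations.

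\appendix
\numberwithin{equation}{section}
\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:psi}}:
Put $\rho=\rho(H,H')$. The bound is trivial for $\rho<3K$. For $K\le x\le\rho/3$, let $X_i^{(x)}$ be $X_i$ with $y_{i2}(\bm W^{(i,x)})$ in place of $y_{i2}(\bm W)$. The indicators are unchanged, and the $L_1$ error in the outcome is at most $\kappa_1(x)$. The vectors $X_H^{(x)}$ and $X_{H'}^{(x)}$ depend on at most $C|H|x^d$ and $C|H'|x^d$ inputs, and these two sets of inputs are at least $\rho/3$ apart. The covariance inequality for bounded mixing variables bounds the original covariance by
\[
C(|H|+|H'|)\norm f_{BL}\norm{f'}_{BL}\{\kappa_1(x)+x^d\hat\alpha(\rho/3)\}.
\]
Take $x=\rho/3$ in cases (a) and (b), and $x=K$ in case (c). For functions of the indicators the term $\kappa_1(x)$ is absent; take $x=K$. \qed

\medskip
For the upper bounds we may assume $a+b=sp\le p$, by shrinking $a$ and $b$ proportionally. A batch $B$ is understood to carry its level, stencils and folds. Let $h_B$ be the side of its attribute cube, and let $q_B$ be the probability that it occurs under the random coloring. Evaluate the working models at $\theta^*$ unless stated otherwise, and put
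\[
T_B=\sum_{i\text{ target in }B}(\hat\psi_{1i}-\hat\psi_{0i}),\qquad
Z_B=T_B-\sum_{i\text{ target in }B}\{\varphi_i+\mu_1(z_i)-\mu_0(z_i)\}.
\]
Thus $n\hat\tau^*=\sum_Bq_BT_B$. Let $\E^\circ$ and $\norm\cdot_\circ$ denote expectation and $L_2$ norm when the $X_i$ are independent with their true marginal laws.

\begin{lemma}\label{lem:design}
For every coloring, at most $\Lambda r^d$ units never become targets. Also $\sum_Bq_B\le n$, and
\begin{gather}
\sum_{B\ni u}q_B\le C\log n,\qquad \sum_u\Big(\sum_{B\ni u}q_B\Big)^2\le Cn,\qquad \sum_{B\ni u,v}q_B\le\Lambda r^{-d}\quad(u\ne v),\label{eq:load}\\
N\sum_Bq_Bh_B^x\le\Lambda n(r^d/n)^{x/p}\qquad(0<x\le p).\label{eq:width}
\end{gather}
For every $B$ and $x\ge0$,
\begin{equation}\label{eq:count}
\sum_{B':\rho(B,B')\le x}q_{B'}\le\Lambda(1+x)^d,\qquad
\sum_{B':\rho(B,B')\ge x}\frac{q_{B'}}{\{1+\rho(B,B')\}^{\delta}}\le\Lambda(1+x)^{d-\delta}.
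\end{equation}
\end{lemma}

\begin{proof}
Fix a coloring. Let $n_\ell$ units be active on entering level $\ell$, and let $n_{-1}$ be active at the end. Donors form at most a fraction $2^{-p-1}$ of a batch, so
$n_{\ell-1}\le2^{-p-1}n_\ell+(2r)^dN2^{p\ell}$. Induction downward from $\ell_0$ gives
\[
n_\ell\le2^{p+1}(2r)^dN2^{p\ell}\le Cn2^{-p(\ell_0-\ell)},\qquad -1\le\ell\le\ell_0.
\]
The case $\ell=-1$ is the first claim. Different batches have disjoint nonempty sets of targets, so there are at most $n$ batches.

A unit lies in at most one batch per level. If it lies in at least $j$ batches, it is active at level $\ell_0-j+1$, so at most $Cn2^{-pj}$ units do so. Averaging over colorings and using Jensen's inequality gives the first two bounds in \eqref{eq:load}. The third holds because units in a common batch share a color.

For \eqref{eq:width}, use $\sum_{\ell\ge0} n_\ell2^{-\ell x}\le C(\ell_0+1)n2^{-\ell_0x}$ and the definition of $\ell_0$. At most $CN(1+x)^d$ units lie within distance $x$ of $B$, which gives the first bound in \eqref{eq:count}. The second follows by summing over dyadic ranges of distance, since $\delta>d$.
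\end{proof}

Call a function of $X_H$ \emph{simple} if it is a polynomial of degree at most two in each $\Delta Y_u$ when its other arguments are fixed. The pair $(A_{0u},A_{1u})$ takes three values. Interpolating at these and at $\Delta Y_u\in\{-1,0,1\}$ gives
\begin{equation}\label{eq:interp}
F=\sum_xe_x(X_u)F(x,\cdot),\qquad\sum_xe_x=1,\qquad\norm{e_x}_{BL}\le C,
\end{equation}
where $x$ runs over nine nodes and $F(x,\cdot)$ denotes $F$ with $X_u=x$. Applying this to each $u$ shows that $\norm F_{BL}\le C\norm F_\infty$.

\begin{lemma}\label{lem:factor}
Let $H$ be partitioned into clusters of at most two units, with different clusters at least $r/2$ apart. Let $\tilde\E$ make the clusters independent while keeping their marginal laws. For simple $F$,
\[
|\E F-\tilde\E F|\le C|H|^2\norm F_\infty r^{-\delta}.
\]
For functions of the indicators, $\delta$ can be replaced by $\gamma$.
\end{lemma}

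\begin{proof}
Integrate out the clusters one at a time against their marginal laws. This preserves simplicity and does not increase the supremum norm. By \eqref{eq:interp}, each step changes the expectation by a sum of at most $81$ covariances between a function of one cluster and a function of the remaining clusters. Apply Lemma \ref{lem:psi}. For functions of the indicators, interpolate in the indicators alone.
\end{proof}

The next lemma is an Efron--Stein type inequality for overlapping batches in a dependent field. Define $\iota_u(F)=\sup_{x,x'}\norm{F(x,\cdot)-F(x',\cdot)}_\circ$, where $x$ and $x'$ are values of $X_u$.

\begin{lemma}\label{lem:es}
Suppose each $F_B$ is a function of $X_B$, is affine in each $\Delta Y_u$, and is bounded by $\Lambda$. Then
\[
\Var\Big(\sum_Bq_BF_B\Big)\le C\sum_u\Big(\sum_{B\ni u}q_B\iota_u(F_B)\Big)^2+\Lambda nr^{d-\delta}.
\]
\end{lemma}

\begin{proof}
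Pairs with $\rho(B,B')>r$ contribute at most $\Lambda nr^{d-\delta}$, by Lemma \ref{lem:psi} and \eqref{eq:count}.

For any other pair, join two points of $B\cup B'$ when they are within $r/2$. Points of one batch are more than $r$ apart. Hence each connected cluster contains at most one point of $B$ and at most one point of $B'$, and these may coincide. Under the corresponding $\tilde\E$, each of $X_B$ and $X_{B'}$ has independent coordinates. The product $F_BF_{B'}$ is simple, so passing to $\tilde\E$ changes the covariance by at most $\Lambda r^{-\delta}$. By \eqref{eq:count}, these errors total at most $\Lambda nr^{d-\delta}$.

Under $\tilde\E$, reveal the clusters in order. The covariance is the sum of the expected products of the two martingale increments. Only a cluster containing some $u\in B$ and some $v\in B'$ contributes. Fix a node $x_0$. By \eqref{eq:interp}, the increment of $F_B$ at this cluster is
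\[
\sum_x\{e_x(X_u)-\E e_x(X_u)\}D_x,\qquad
D_x=\tilde\E[F_B(x,\cdot)-F_B(x_0,\cdot)\mid\text{earlier clusters}].
\]
Each $D_x$ is independent of the current cluster and has $L_2$ norm at most $\iota_u(F_B)$. The same representation holds for $F_{B'}$. Lemma \ref{lem:psi} and Cauchy--Schwarz bound the contribution by
\[
C\{1+\rho(u,v)\}^{-\delta}\iota_u(F_B)\iota_v(F_{B'}).
\]
With $I_u=\sum_{B\ni u}q_B\iota_u(F_B)$, the total is at most $C\sum_{u,v}\{1+\rho(u,v)\}^{-\delta}I_uI_v$. This is at most $C\sum_uI_u^2$, because $\delta>d$.
\end{proof}

\begin{lemma}\label{lem:batch}
The functions $T_B$ and $Z_B$ satisfy the conditions of Lemma \ref{lem:es}. Put $e_B=h_B^{\min\{a,b\}}+k^{-1/2}$. For every target $i$ and every unit $u$ of $B$,
\begin{gather}
\norm{\hat\mu_{wi}-\mu_w(z_i)}_\circ+\norm{\hat\omega_{wi}-1/\pi_w(z_i)}_\circ\le Ce_B,\label{eq:l2}\\
|\E^\circ Z_B|\le CN(h_B^{a+b}+n^{-1}),\qquad\iota_u(T_B)\le C,\qquad\iota_u(Z_B)\le Ce_B.\label{eq:batch}
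\end{gather}
\end{lemma}

\begin{proof}
Treat each $w$ separately, and write $h=h_B$, $\pi_i=\pi_w(z_i)$ and $\mu_i=\mu_w(z_i)$. All probabilities in this proof refer to the product law. By \eqref{eq:span}, stencils reproduce polynomials of degree at most $p-1$. Taylor's theorem then gives
\begin{equation}\label{eq:taylor}
\Big|f(z_i)-\sum_{u\in S}c_{iu}f(z_u)\Big|\le Ch^x\qquad(f\in\mathcal H^x,\ 0\le x\le p).
\end{equation}

\emph{Outcome estimate.} We have $|\hat\mu_i|\le C$, and changing one donor changes $\hat\mu_i$ by at most $C/k$. Given the indicators $A_u$, each bracket in its numerator with $A_S=1$ has mean $\mu_i+O(h^b)$, by \eqref{eq:taylor}. Since $\E^\circ A_S\ge\epsilon^J$, Hoeffding's inequality shows that the denominator equals $\sum_SA_S$ except with probability $e^{-ck}$. Hence
\[
|\E^\circ\hat\mu_i-\mu_i|\le C(h^b+n^{-1}).
\]

\emph{Inverse propensity estimate.} By \eqref{eq:taylor}, $|\E^\circ\tilde\pi_{ij}-\pi_i|\le Ch^a$. If the left side is at most $\epsilon/4$, truncation has probability at most $2e^{-ck_j}$, and $k_j\ge L/4$. Otherwise $h^a\ge c$. In either case $|\E^\circ\hat\pi_{ij}-\pi_i|\le C(h^a+n^{-1})$.

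On $[\epsilon/2,1]^L$, the function $\Omega(x)=\sum_{l=0}^L\prod_{j=1}^l(1-x_j)$ satisfies
\[
0\le\Omega\le2/\epsilon,\qquad|\partial_j\Omega|\le(2/\epsilon)(1-\epsilon/2)^{j-1}.
\]
Also $\Omega(\pi_i,\dots,\pi_i)=1/\pi_i+O(n^{-1})$. Independence of the folds gives $\E^\circ\hat\omega_i=\Omega(\E^\circ\hat\pi_{i1},\dots,\E^\circ\hat\pi_{iL})$. Therefore
\[
|\E^\circ\hat\omega_i-1/\pi_i|\le C(h^a+n^{-1}).
\]
Changing a donor in fold $j$ changes $\hat\omega_i$ by at most $C(1-\epsilon/2)^j(j+1)^2/k\le C/k$.

\emph{Consequences.} Both $T_B$ and $Z_B$ are bounded by $CN$ and are affine in the outcomes. The bounded differences inequality gives each nuisance estimate a variance of at most $CN/k^2\le C/k$, which proves \eqref{eq:l2}. The variables $\hat\mu_i$, $\hat\omega_i$ and $X_i$ are independent, so \eqref{eq:dr} gives the bound on $\E^\circ Z_B$. Changing a target changes $T_B$ by at most $C$, and changing a donor changes it by at most $CN/k\le C$.

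It remains to bound $\iota_u(Z_B)$. For a target, the bound follows directly from \eqref{eq:l2}. For a donor, the change in $Z_B$ has one of the forms
\[
\sum_iD_i(1-\hat\omega_iA_i)\quad\text{(fold 0)},\qquad
\sum_iD_iA_i(\Delta Y_i-\hat\mu_i)\quad\text{(other folds)}.
\]
Here $i$ runs over the targets, $D_i$ depends only on donors, and $|D_i|\le C/k$. Given the donors, the summands are independent, so the conditional variance is at most $C/k$. The conditional means are $\sum_iD_i(1-\hat\omega_i\pi_i)$ and $\sum_iD_i\pi_i(\mu_i-\hat\mu_i)$. Their norms are at most $Ce_B$ by \eqref{eq:l2}.
\end{proof}

\begin{lemma}\label{lem:bias}
For every $\nu\in(0,1)$,
\[
|\E\hat\tau^*-\tau|\le\Lambda\{(r^d/n)^s+r^{-\gamma}\},\qquad\Var(\hat\tau^*)\le C/n,\qquad\hat\tau-\hat\tau^*=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The variance bound follows from Lemma \ref{lem:es}, \eqref{eq:batch} and \eqref{eq:load}, since $\Lambda r^{d-\delta}\to0$.

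Since $\sum_{u\in S}c_{iu}=1$, Assumption \ref{as:work} shows that moving from $\theta^*$ to a nearby $\theta$ changes each bracket in Step 3 by at most $C\norm{\theta-\theta^*}h_B$. The same bound then holds for $\hat\mu_i$, $\hat\omega_i$ and $\hat\psi_i$. Now \eqref{eq:width} with $x=1$ proves the last claim.

By Lemmas \ref{lem:design} and \ref{lem:batch}, $|\E^\circ\hat\tau^*-\tau|\le\Lambda(r^d/n)^s$. We must show that $|\E\hat\tau^*-\E^\circ\hat\tau^*|\le\Lambda r^{-\gamma}$. In cases (a) and (c), this follows from Lemma \ref{lem:factor} with singleton clusters.

Consider case (b). Fix $w$ and put $R_u=A_{wu}\Delta Y_u$. The part of $T_B$ belonging to $w$ can be written as
\[
F_{B0}+\sum_{u\in B}F_{Bu}R_u .
\]
All coefficients are bounded by $\Lambda$ and depend only on indicators. Setting $A_{wu}=1$ inside $F_{Bu}$, we may take $F_{Bu}$ to depend only on $B\setminus\{u\}$. By Lemma \ref{lem:factor}, the means of each coefficient under $\E$ and $\E^\circ$ differ by at most $\Lambda r^{-\gamma}$. It thus suffices to prove, for every $u$, that
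\begin{equation}\label{eq:goal}
|\Cov(\bar F_u,R_u)|\le\Lambda r^{-\gamma},\qquad\bar F_u=\sum_{B\ni u}q_BF_{Bu}.
\end{equation}

Let $R_u'$ be $R_u$ computed from $X_u^{(r/3)}$. For large $n$, the inputs behind $R_u'$ and $F_{Bu}$ are at least $r/3$ apart, and there are at most $\Lambda r^d$ of them. Summing over $B\ni u$ gives
\[
|\Cov(\bar F_u,R_u')|\le\Lambda r^d\hat\alpha(r/3)\le\Lambda r^{-\gamma}.
\]
Next put $q_{uv}=\sum_{B\ni u,v}q_B$. By \eqref{eq:load}, $q_{uv}\le\Lambda r^{-d}$ for $v\neq u$, and $\sum_vq_{uv}\le\Lambda$. Lemma \ref{lem:psi} gives
\[
\Var(\bar F_u)\le\Lambda\sum_{v,v'\ne u}q_{uv}q_{uv'}\{1+\rho(v,v')\}^{-\delta}\le\Lambda r^{-d}.
\]
Hence $|\Cov(\bar F_u,R_u-R_u')|\le\Lambda r^{-d/2}\kappa_2(r/3)\le\Lambda r^{-\gamma}$. This proves \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}:
Under \eqref{eq:window}, the bias in Lemma \ref{lem:bias} is $o(n^{-1/2})$. Therefore $V_M=O(1)$ and
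\[
\sqrt n(\hat\tau-\tau)=\sqrt n(\hat\tau^*-\E\hat\tau^*)+o_p(1)=O_p(1).
\]

\emph{Part (i).} I apply Stein's method to the batches, following \citet{bolthausen}. Put $\zeta_B=(T_B-\E T_B)/\sqrt{nV_M}$ and $\zeta=\sum_Bq_B\zeta_B$. Then $\E\zeta^2=1$ and $\norm{\zeta_B}_{BL}\le\Lambda/\sqrt n$. Choose $\bar r^{\,d}=n^{\nu'}$ with $3d/(2\delta)<\nu'<1/2$, and define
\[
\zeta_{[B]}=\sum_{B':\rho(B,B')\le\bar r}q_{B'}\zeta_{B'},\qquad Q=\sum_Bq_B\zeta_B\zeta_{[B]}.
\]
Uniformly for $x$ in a bounded interval, Taylor's theorem gives
\[
\E[\zeta e^{\mathrm ix\zeta}]=\sum_Bq_B\E[\zeta_Be^{\mathrm ix(\zeta-\zeta_{[B]})}]+\mathrm ix\E[Qe^{\mathrm ix\zeta}]+O\Big(\sum_Bq_B\E\big[|\zeta_B|\zeta_{[B]}^2\big]\Big).
\]
The variable $\zeta-\zeta_{[B]}$ depends on at most $n$ units, all farther than $\bar r$ from $B$. Its Lipschitz constant is at most $\Lambda/\sqrt n$, by \eqref{eq:load}. Lemma \ref{lem:psi} bounds the first sum by $\Lambda n^{3/2}\bar r^{-\delta}\to0$.

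By Lemma \ref{lem:psi} and \eqref{eq:count}, $\E\zeta_{[B]}^2\le\Lambda\bar r^{\,d}/n$. The remainder is thus at most $\Lambda\bar r^{\,d}/\sqrt n\to0$. The same bounds give $|\E Q-1|\le\Lambda\bar r^{\,d-\delta}\to0$.

Finally, $Q$ is a sum over pairs of batches with total weight at most $\Lambda n\bar r^{\,d}$. The pairs within distance $y$ of a given pair have weight at most $\Lambda(1+y)^d\bar r^{\,d}$. The products for two pairs at distance $y$ have covariance at most $\Lambda n^{-2}(1+y)^{-\delta}$ in absolute value. Hence $\Var Q\le\Lambda\bar r^{\,2d}/n\to0$.

The characteristic function $f_M$ of $\zeta$ therefore satisfies $f_M'(x)+xf_M(x)\to0$ locally uniformly. Multiplying by $e^{x^2/2}$ and integrating gives $f_M(x)\to e^{-x^2/2}$.

\emph{Part (ii).} By Lemma \ref{lem:design},
\[
n(\hat\tau^*-\tau)-\sum_i\varphi_i=\sum_Bq_BZ_B+O(\Lambda r^d),
\]
where the last bound is deterministic. It is $o(\sqrt n)$ because $\nu<1/2$. The left side has mean $o(\sqrt n)$. Lemmas \ref{lem:es} and \ref{lem:batch}, with Cauchy--Schwarz and \eqref{eq:load}, give
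\[
\Var\Big(\sum_Bq_BZ_B\Big)\le C(\log n)N\sum_Bq_Be_B^2+o(n).
\]
By \eqref{eq:width} and \eqref{eq:load}, the first term is at most
\[
\Lambda n(r^d/n)^{2\min\{a,b\}/p}+Cn(\log n)^2/k=o(n).
\]
The expansion thus holds in $L_2$ for $\hat\tau^*$. Both claims follow.

\emph{Part (iii).} I use the following special case of Theorem 2 of \citet{jp}. Consider a uniformly bounded, mean zero array on a lattice with a minimum distance. Suppose the inputs mix as in Section 4, with $\hat\alpha(x)=O(x^{-\gamma'})$ and $\gamma'>4d$. Suppose each variable is within $Cx^{-\delta}$ in $L_2$ of its conditional mean given the inputs within distance $x$, where $\delta>d$. If the sum has variance at least $cn$, then the standardized sum converges to $\mathcal N(0,1)$.

Rounding locations down to integer points places all the $D_M$ in one lattice and changes distances by less than one. For $\varphi_i$, the approximation error is at most $\kappa_2(x)/\epsilon$ when $x\ge K$. The cited result and part (ii) give \eqref{eq:clt}. \qed

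\medskip
\noindent\textbf{Proof of Theorem \ref{thm:var}}:
The squared errors in \eqref{eq:l2} are simple functions. By Lemma \ref{lem:factor}, their true means are at most $Ce_B^2+\Lambda r^{-\delta}$. Together with Lemma \ref{lem:design} and the bound on the effect of $\hat\theta$ in Lemma \ref{lem:bias}, this gives
\[
\frac1n\sum_i|\hat\varphi_i-\varphi_i|=O_p(k^{-1/2}).
\]
With probability tending to one, $\max_i|\hat\varphi_i|\le C$. Replacing $\hat\varphi_i$ by $\varphi_i$ therefore changes $\hat V$ by $O_p(\bar\rho_M^{\,d}k^{-1/2})=o_p(1)$. Since $\E\varphi_i=0$, Lemma \ref{lem:psi} shows that the resulting statistic has mean $n^{-1}\Var(\sum_i\varphi_i)+O(\bar\rho_M^{\,d-\delta})$. It is an average of $n$ functions, each involving at most $\Lambda$ units within distance $\bar\rho_M$ of one point. The same lemma bounds its variance by $\Lambda/n$. Apply Theorem \ref{thm:main}(ii). \qed

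\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rate}}:
For part (i), Lemma \ref{lem:bias} bounds the bias by $\Lambda n^{-1/(1/s+d/\gamma)}$. If $s<1$, this is $\Lambda n^{-\chi}$. If $s=1$, it is $o(n^{-1/2})$. The variance is at most $C/n$.

For part (ii), take $G_i\equiv g$. In every construction below, $y_{i1}=0$ and $y_{i2}(0,\bm w_{-i})=0$. Thus Assumption \ref{as:pt} holds, $\mu_0=0$ and $\pi_0=1-\pi_1$.

For the rate $n^{-1/2}$, use independent fair assignments and $y_{i2}=w_iU_i$. Let the $U_i$ be independent signs with common mean $0$ or $c/\sqrt n$. Both laws belong to both classes, for any design. Their values of $\tau$ differ by $c/\sqrt n$, and their total variation distance is at most $1/3$ for small $c$. The two-point testing bound applies.

For the other rate, I construct two priors on $\mathcal P$ whose mixture laws for the data have total variation distance $o(1)$. Under prior 0, $\tau=0$. Under prior 1, $\tau\ge cn^{-\chi}/\log n$ with probability tending to one. Comparing $\tilde\tau$ with half of this bound gives a test between the mixtures. Its two error probabilities sum to at least $1-o(1)$, which proves the claim.

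\emph{Common design.} Let $h=1/\lceil n^{\chi/(a+b)}\rceil$ and $m=\lfloor nh^p/3\rfloor$. Both $h^{-1}$ and $m$ grow as positive powers of $n$, and
\[
h^{a+b}\asymp m^{-\gamma/d}\asymp n^{-\chi}.
\]
Associate a block of $3m$ units with each of the $h^{-p}$ attribute cubes of side $h$. Place each block on integer points, in a set of diameter at most $Cm^{1/d}$. In each block, give $m$ units each of the signs $\sigma_i=1,-1,0$. Units with sign $1$ or $-1$ have attributes one third or two thirds of the way along the diagonal of their cube, respectively. Units with sign $0$ have $z_i=0$. Leftover units have sign $0$, independent fair assignments and zero outcomes.

Put $\alpha_0=c_0h^a$ and $\beta_0=c_0h^b$, with $c_0$ small. Distinct attribute values are at least $h/3$ apart. Disjoint smooth bumps of radius $h/6$ interpolate values of size $C\alpha_0$ at these points by a function with $a$-H\"older norm at most $Cc_0$. The same holds for $\beta_0$ and $b$. For Assumptions \ref{as:overlap} and \ref{as:smooth}, it is thus enough that the unit-level nuisances depend only on $z_i$ and satisfy
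\begin{equation}\label{eq:valid}
|\pi_1(z_i)-1/2|\le C\alpha_0,\qquad|\mu_1(z_i)|\le C\beta_0.
\end{equation}
Blocks are independent under both priors, so I describe one block.

\emph{Class (I): construction.} Put $\kappa_0=\alpha_0\beta_0\sqrt m\asymp c_0^2m^{-\delta/d}$ and $\bar\beta=\max\{\beta_0,\kappa_0\}$. Both priors draw parameters $\vartheta$ and $\xi_0$ independently and uniformly from $[-1,1]$. Given the parameters, assignments are independent with probabilities $\pi_i=1/2+\alpha_0\vartheta\sigma_i$. Write $P_\vartheta$ for their joint mass function, and define
\[
Z=\frac1{\sqrt m}\sum_i\frac{\sigma_i(W_i-\pi_i)}{\pi_i(1-\pi_i)},\qquad
\lambda=\frac{-2\beta_0\vartheta+\kappa_0(1-\vartheta^2)\bar Z}{6\bar\beta\log n},
\]
where $\bar Z$ is $Z$ truncated to $[-\log n,\log n]$. Then $|\lambda|\le1/2$. By Hoeffding's inequality, $\E|Z-\bar Z|$ is smaller than every negative power of $n$, uniformly in the parameters. Call such terms negligible.

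If $\beta_0\ge\kappa_0$, set $\xi=\xi_0$. Otherwise let $W_{(1)},\dots,W_{(m)}$ be the assignments of the block's units with sign $0$, and set
\[
\xi=\xi_0+2\sum_{j=1}^m2^{-j}W_{(j)},\quad\text{reduced modulo 2 into }[-1,1).
\]
In either case, $\xi$ is uniform and independent of $(\vartheta,\bm W)$ under the mixture.

Let $\Phi(x,\lambda)$ be the solution $y\in[-1,1]$ of $y-\lambda(1-y^2)/2=x$. It is increasing in $x$ and $1$-Lipschitz in $\lambda$ for $|\lambda|\le1/2$. It carries the uniform law to the density $(1+\lambda y)/2$, whose mean is $\lambda/3$. Define a function of the block's assignments by
\[
v=\bar\beta\xi\quad\text{under prior 0},\qquad v=\bar\beta\,\Phi(\xi,\lambda)\quad\text{under prior 1},
\]
and put $y_{i2}(\bm w)=w_i\sigma_iv(\bm w)$.

\emph{Class (I): membership.} For fixed parameters, $v$ varies by at most $2\kappa_0$ over all assignment vectors. If $\kappa_0>\beta_0$, this is because $|v|\le\kappa_0$. Otherwise $\xi$ is constant and $\bar\beta\lambda$ varies by at most $\kappa_0/3$. So $\kappa_2(r)\le2\kappa_0$, and $\kappa_2(r)=0$ for $r\ge Cm^{1/d}$. Assumption \ref{as:dep}(b) follows for small $c_0$.

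By symmetry, $\mu_1(z_i)=\sigma_i\E[v\mid W_i=1]$ depends only on $z_i$. Bound \eqref{eq:valid} is immediate if $\beta_0\ge\kappa_0$. Otherwise, given the other assignments, $\xi$ is uniform on a grid of $2^m$ equally spaced points. Monotonicity of $\Phi$ shows that the conditional mean of $v$ is $O(2^{-m})$ under prior 0 and $\bar\beta\lambda/3+O(2^{-m})$ under prior 1. Since $\E[Z\mid W_i=1]=\sigma_i/(\sqrt m\pi_i)$, we obtain $|\mu_1(z_i)|\le C(\beta_0+\kappa_0/\sqrt m)\le C\beta_0$.

\emph{Class (I): indistinguishability.} Let $\lambda'$ be $\lambda$ with $Z$ in place of $\bar Z$. Because $\partial_\vartheta\log P_\vartheta=\alpha_0\sqrt mZ$,
\[
\lambda'=\frac{\beta_0}{6\bar\beta\log n}\,\frac{\partial_\vartheta\{(1-\vartheta^2)P_\vartheta(\bm W)\}}{P_\vartheta(\bm W)}.
\]
Integrating over $\vartheta$ shows that $\E[\lambda'\mid\bm W]=0$ under the mixture. Given $\bm W$, the variable $v/\bar\beta$ has density $1/2$ under mixture 0 and density $(1+y\E[\lambda\mid\bm W])/2$ under mixture 1. The law of $\bm W$ is the same under both, and the block's data are a function of $(\bm W,v)$. Summing over blocks bounds the total variation distance by $h^{-p}\E|\lambda-\lambda'|$, which is negligible.

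\emph{Class (I): separation.} Since $\sum_i\sigma_i=0$, for fixed parameters the block contributes
\[
\sum_i\sigma_i\E[v\mid W_i=1]=\Cov\Big(v,\sum_i\frac{\sigma_iW_i}{\pi_i}\Big)
\]
to $n\tau$. This is zero under prior 0. Under prior 1, it is at most $C\kappa_0\sqrt m$ in absolute value. Averaging over $\xi_0$ replaces $v$ by $\bar\beta\lambda/3$. Up to a negligible term, its prior mean is therefore
\[
\E_\vartheta\Big[\frac{\kappa_0(1-\vartheta^2)}{18\sqrt m\log n}\sum_i\frac{\sigma_i^2}{\pi_i}\Big]\ge\frac{c\kappa_0\sqrt m}{\log n}=\frac{cm\alpha_0\beta_0}{\log n}.
\]
There are $h^{-p}\gg\log^2n$ independent blocks. By Chebyshev's inequality, $\tau\ge cn^{-\chi}/\log n$ with prior probability tending to one.

\emph{Class (II): construction.} Now put $\kappa_0=\sqrt{\alpha_0\beta_0}$ and $\lambda=\kappa_0/(4\max\{\alpha_0,\beta_0\})\le1/4$. Draw $(\vartheta,e)\in[-1,1]\times\{-1,1\}$ with density $(1-2\lambda e\vartheta)/4$, and set $\xi=\vartheta+\lambda e(1-\vartheta^2)$. For each $e$, this is an increasing bijection of $[-1,1]$ with derivative $1-2\lambda e\vartheta$. Thus $\xi$ is uniform and independent of the fair sign $e$. Also $\vartheta$ is uniform and $\E[e\mid\vartheta]=-2\lambda\vartheta$. Define
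\[
(\Pi,\Upsilon)=\begin{cases}(\alpha_0\xi,\ \kappa_0e)&\text{if }\alpha_0\ge\beta_0,\\(\kappa_0e,\ \beta_0\xi)&\text{otherwise.}\end{cases}
\]
Given $(\vartheta,e)$, draw all $W_i$ and $U_i$ independently. Here $W_i$ has mean $1/2+\sigma_i\Pi$, and $U_i$ is a sign with mean $\sigma_i\Upsilon$. Put $y_{i2}=w_iU_i$.

Prior 0 treats $\xi$ as the parameter, and prior 1 treats $\vartheta$ as the parameter. Under both, $e$ is part of the randomness of the data. The two mixture laws are identical.

\emph{Class (II): membership and separation.} For a fixed parameter,
\[
\pi_1(z_i)=\frac12+\sigma_i\E\Pi,\qquad
\mu_1(z_i)=\sigma_i\E\Upsilon+\frac{\sigma_i^2\Cov(\Pi,\Upsilon)}{\pi_1(z_i)}.
\]
The covariance is zero under prior 0. Under prior 1 it equals
\[
\tfrac14\alpha_0\beta_0(1-\vartheta^2)(1-4\lambda^2\vartheta^2).
\]
Moreover $\kappa_0|\E e|\le\min\{\alpha_0,\beta_0\}/2$, so \eqref{eq:valid} holds. The terms $\sigma_i\E\Upsilon$ cancel within each block. Hence $\tau=0$ under prior 0. By the law of large numbers, $\tau\ge c\alpha_0\beta_0\ge cn^{-\chi}$ with probability tending to one under prior 1.

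It remains to check mixing. With the parameter fixed, flipping $e$ moves $\Pi$ and $\Upsilon$ by at most $2\kappa_0$. By Pinsker's inequality, it moves the law of the inputs of any $j$ units of the block by at most $C\kappa_0\sqrt j$ in total variation.

Let $E$ and $E'$ depend on the inputs on disjoint sets $H$ and $H'$, which have $j_l$ and $j_l'$ units in block $l$. The events are independent given the variables $e$ of all blocks. Reveal these variables one at a time, and expand the two conditional probabilities in martingale increments. This gives
\[
|P(E\cap E')-P(E)P(E')|\le C\kappa_0^2\sum_l\sqrt{j_lj_l'}\le C\kappa_0^2(|H|+|H'|).
\]
The left side vanishes when $\rho(H,H')>Cm^{1/d}$. Since $\kappa_0^2\asymp c_0^2m^{-\gamma/d}$, Assumption \ref{as:dep}(c) holds for small $c_0$. \qed

\end{document}
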